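\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\Cexp}{C_{\mathsf{exp}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the recovery guarantee for least squares with nonuniform evaluation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Adcock bounds the error of weighted least-squares recovery from i.i.d.\ samples in terms of a \textit{Christoffel function} and a \textit{Remez constant} of the approximation space. Its proof rests on the matrix Chernoff bound, and hence on Lieb's concavity theorem or the Golden--Thompson inequality. We give a short proof that uses only basic linear algebra and Markov's inequality. The idea is to expand a power of the shifted Gram matrix into products of contractions, which shrink in mean square whenever a new sample point appears. We obtain the theorem in full, with slightly smaller constants and with the noise measured in the $\ell^\infty$-norm rather than the $\ell^2$-norm. As an example, we rederive the cost bounds for univariate polynomials and remove a factor equal to the dimension from their $L^2$-error bounds.
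\end{abstract}

\section{Introduction}

A basic task in approximation is to recover a function $f : D \rightarrow \bbC$ from data
\begin{equation}\label{samples}
y_i = f(x_i) + e_i,\quad i = 1,\ldots,m,
\end{equation}
where the points $x_i$ may be chosen freely and $e = (e_i)_{i=1}^m$ is noise. For approximation in an $n$-dimensional linear space, a weighted least-squares fit at $O(n \log n)$ well-chosen random points gives a near-best result \cite{cohen2017,hampton2015}. See \cite{adcock2024,krieg2026} for surveys.

\subsection{Recovery with nonuniform evaluation costs}

The best points for such a fit may also be those at which $f$ is most expensive to evaluate. To handle this, Adcock \cite{adcock2025} proposed sampling densely only on a subdomain $\Omega$ where evaluations are affordable, and extrapolating from there. His main result \cite[Thm.~2]{adcock2025} says that the Christoffel function over $\Omega$ controls the number of samples, while a Remez constant controls the loss from extrapolation. The purpose of this paper is to prove that theorem from first principles.

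\subsection{Setup}

We work in the setting of \cite{adcock2025}. Let $(D,\mathcal{D},\varrho)$ be a probability space and let $\cP \subseteq L^2_\varrho(D)$ be a subspace of dimension $n$ that contains the constant function $1$. Fix $f \in L^2_\varrho(D)$ and denote its orthogonal projection onto $\cP$ by $f_n$. The points $x_1,\ldots,x_m$ are drawn independently from a probability measure $\mu$ with density $v = \mathrm{d}\mu / \mathrm{d}\varrho$. Setting $w = 1/v$, we take $\hat f$ to be any solution of
\begin{equation}\label{wls}
\min_{p \in \cP} \nm{y - p}_m^2, \qquad \text{where } \nm{z}_m^2 = \frac1m \sum_{i=1}^m w(x_i) |z_i|^2 .
\end{equation}
Inside $\nm{\cdot}_m$, a function stands for its vector of values at the sample points. Almost surely $0 < w(x_i) < \infty$ for all $i$, so $\nm{\cdot}_m$ is an inner-product norm on $\bbC^m$. If an evaluation at $x$ costs $c(x) > 0$, then the expected total cost is $\Cexp = m \int_D c \D\mu$.

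\subsection{Motivations and related work}

The one difficult step in the analysis of \eqref{wls} is a lower bound for the smallest eigenvalue of a random Gram matrix. Following \cite{cohen2013,cohen2017}, the proof in \cite{adcock2025} obtains it from the matrix Chernoff bound \cite[Thm.~1.1]{tropp2012}. That bound is proved by the matrix Laplace transform method together with Lieb's concavity theorem. Earlier bounds of the same kind use the Golden--Thompson inequality \cite{ahlswede2002,oliveira2010} or the noncommutative Khintchine inequality \cite{rudelson1999}. There are more elementary routes to matrix concentration, by exchangeable pairs \cite{mackey2014} or by symmetrization and moments \cite{tropp2016}, but each still needs a dedicated trace inequality to deal with noncommutativity.

Our argument combines two older ideas. The first is that a product of \textit{independent} random contractions decays in mean square. This underlies Strohmer and Vershynin's analysis of the randomized Kaczmarz method \cite{strohmer2009}; see \cite[\S 7]{huang2020} for general contractions. The second is to expand a power of a random average into words and exploit the independence of different letters, as in the work of Broder and Shamir \cite{broder1987} and Alon and Roichman \cite{alon1994} on random graphs. We are not aware of an earlier use of this combination to bound a random Gram matrix from below. The passage from such a bound to an error estimate is standard \cite[\S 5]{adcock2024}, and the extrapolation step is that of \cite{adcock2025}.

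\subsection{Contributions and outline}

After fixing notation in \S\ref{s:background}, we give the whole proof in \S\ref{s:general}. The new ingredient is Lemma~\ref{lem:words}, which takes the place of the matrix Chernoff bound. Its proof is a scalar recursion. It never reorders a product of matrices, so noncommutativity causes no difficulty, and it needs no matrix exponentials, symmetrization or concentration inequalities. The outcome is Theorem~\ref{thm:main}, which contains \cite[Thm.~2]{adcock2025}.

In \S\ref{s:poly} we apply the theorem to the two polynomial sampling strategies of \cite{adcock2025}. We close in \S\ref{s:conclusions} with two questions.

\section{Background and main example}\label{s:background}

\subsection{Christoffel functions and Remez constants}

Throughout, $\Omega \subseteq D$ is measurable and $\varrho(\Omega) > 0$. Let $\phi_1,\ldots,\phi_d$ be an orthonormal basis for the restriction of $\cP$ to $\Omega$, viewed as a subspace of $L^2_\varrho(\Omega)$. Then $1 \le d \le n$. The (reciprocal) \textit{Christoffel function} over $\Omega$ is
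\[
\cK_\Omega(x) = \sum_{j=1}^d |\phi_j(x)|^2 = \sup \{ |p(x)|^2 : p \in \cP,\ \nm{p}_{L^2_\varrho(\Omega)} = 1 \}, \quad \text{a.e.\ } x \in \Omega,
\]
and we set
\[
\kappa_w = \esssup_{x \sim \varrho|_\Omega} w(x) \cK_\Omega(x).
\]
For $q \in \{2,\infty\}$, the \textit{Remez constant} is
\[
\cR_q = \sup \{ \nm{p}_{L^q_\varrho(D)} : p \in \cP,\ 0 < \nm{p}_{L^2_\varrho(\Omega)} \le 1 \}.
\]
Bounds that involve an infinite constant are regarded as vacuous. When $\cR_q$ is finite,
\begin{equation}\label{remez}
\nm{p}_{L^q_\varrho(D)} \le \cR_q \nm{p}_{L^2_\varrho(\Omega)}, \quad \forall p \in \cP.
\end{equation}
This follows by scaling if $\nm{p}_{L^2_\varrho(\Omega)} > 0$. Otherwise, apply it to $p + t$ and let the constant $t$ tend to $0$.

\subsection{Main example}\label{ss:example}

The example studied in \cite{adcock2025} has $D = (-1,1)$ and $\mathrm{d}\varrho = \frac12 \D x$, with $\cP$ the polynomials of degree less than $n$. Here $\cK_D = \sum_{k<n} (2k+1) P_k^2$, where $P_k$ is the $k$th Legendre polynomial. The classical bounds $|P_k(x)| \le 1$ and, for $k \ge 1$, $\sqrt{1-x^2}\, P_k(x)^2 \le 2/(\pi k)$ \cite[\S 7.21 and Thm.~7.3.3]{szego1975} give
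\begin{equation}\label{legendre}
\cK_D(x) \le \min \left\{ n^2, \frac{2n}{\sqrt{1-x^2}} \right\}, \quad x \in D.
\end{equation}
This estimate is needed only in \S\ref{s:poly}.

\section{Recovery in arbitrary approximation spaces}\label{s:general}

We first prove the eigenvalue bound, then deduce recovery in $\Omega$, and finally extrapolate to $D$. We write $\preceq$ for the positive semidefinite order, $\nm{M}_F^2 = \tr(M^*M)$ for the squared Frobenius norm and $[m] = \{1,\ldots,m\}$.

\subsection{The smallest eigenvalue}

\begin{lemma}\label{lem:words}
Let $X_1,\ldots,X_m$ be independent random Hermitian $d \times d$ matrices with $0 \preceq X_i \preceq I$ almost surely and $\bbE X_i = \gamma I$, where $0 < \gamma \le 1$. Then their average $G = \frac1m \sum_{i=1}^m X_i$ satisfies
\[
\bbP \left( \lambda_{\min}(G) \le \gamma/7 \right) \le d \exp(-\gamma m/6).
\]
\end{lemma}

\begin{proof}
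For a word $J = (j_1,\ldots,j_t) \in [m]^t$, in which letters may repeat, let
\[
M_J = (I - X_{j_t}) \cdots (I - X_{j_1}), \qquad \text{and set} \quad s_t = \frac{1}{m^t} \sum_{J \in [m]^t} \bbE \nm{M_J}_F^2 .
\]
The empty product is $I$, so $s_0 = d$. Since $(I - X_i)^2 \preceq I - X_i$, appending a letter $i$ to $J$ gives
\[
\nm{(I - X_i) M_J}_F^2 \le \nm{M_J}_F^2 - \tr(M_J^* X_i M_J).
\]
The trace is nonnegative for every $i$. If $i$ does not occur in $J$, then $X_i$ is independent of $M_J$, and the trace has expectation $\gamma\, \bbE \nm{M_J}_F^2$. At least $m - t$ letters do not occur in $J$. Taking expectations and averaging over $i$ and $J$, we find that
\[
s_{t+1} \le \left( 1 - \gamma\, \frac{m-t}{m} \right) s_t, \quad 0 \le t < m.
\]
Now $(I - G)^m$ is the average of $M_J$ over $J \in [m]^m$. By the convexity of $\nm{\cdot}_F^2$,
\[
\bbE \nm{(I-G)^m}_F^2 \le s_m \le d \exp \left( - \gamma \sum_{t=0}^{m-1} \frac{m-t}{m} \right) \le d \exp(-\gamma m/2).
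\]
On the other hand, if $\lambda_{\min}(G) \le \gamma/7$ then
\[
\nm{(I-G)^m}_F^2 \ge (1 - \gamma/7)^{2m} \ge \exp(-\gamma m/3),
\]
because $(1-\gamma/7)^{-1} = 1 + \gamma/(7-\gamma) \le \exp(\gamma/6)$. Markov's inequality gives the result.
\end{proof}

\subsection{Recovery in $\Omega$}

\begin{lemma}\label{lem:sub}
Let $0 < \epsilon < 1$. Suppose that $v > 0$ almost everywhere on $\Omega$ and that
\begin{equation}\label{m-cond}
m \ge 6 \cdot \kappa_w \cdot \log(3n/\epsilon).
\end{equation}
Then, with probability at least $1 - \epsilon$, simultaneously for all $e \in \bbC^m$ and all minimizers $\hat f$ of \eqref{wls},
\begin{equation}\label{sub-bound}
\nm{\hat f - f_n}_{L^2_\varrho(\Omega)} \le \frac{5}{\sqrt{\epsilon}} \left( \nm{f - f_n}_{L^2_\varrho(D)} + \nm{e}_\infty \right).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
a_i = \sqrt{w(x_i)}\, \bbI_\Omega(x_i) \left( \overline{\phi_j(x_i)} \right)_{j=1}^d \in \bbC^d, \qquad X_i = a_i a_i^* / \kappa_w .
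\]
Almost surely $\nm{a_i}_2^2 \le \kappa_w$, so $0 \preceq X_i \preceq I$. Since $w \D\mu = \mathrm{d}\varrho$ on $\Omega$, orthonormality gives $\bbE X_i = I/\kappa_w$. By Lemma~\ref{lem:words} and \eqref{m-cond}, we have $\lambda_{\min}(G) > 1/(7\kappa_w)$ except with probability at most $\epsilon/3$. Each $p \in \cP$ has an expansion $\sum_j b_j \phi_j$ on $\Omega$, valid outside a null set that can be chosen independently of $p$ because $\cP$ is finite dimensional. Hence, except with probability at most $\epsilon/3$,
\begin{equation}\label{stability}
\nm{p}_{L^2_\varrho(\Omega)}^2 = \nm{b}_2^2 \le 7 \kappa_w\, b^* G b = 7 \nm{p\, \bbI_\Omega}_m^2 \le 7 \nm{p}_m^2, \quad \forall p \in \cP.
\end{equation}

Next, any $g \in L^2_\varrho(D)$ satisfies $\bbE \nm{g}_m^2 = \int_{\{v>0\}} |g|^2 \D\varrho \le \nm{g}_{L^2_\varrho(D)}^2$. By Markov's inequality, each of the bounds
\begin{equation}\label{markov}
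\nm{f - f_n}_m \le \sqrt{3/\epsilon}\, \nm{f - f_n}_{L^2_\varrho(D)}, \qquad \nm{1}_m \le \sqrt{3/\epsilon}
\end{equation}
fails with probability at most $\epsilon/3$. Thus \eqref{stability} and \eqref{markov} hold on an event of probability at least $1-\epsilon$, and this event does not depend on $e$.

Finally, let $\Pi$ be the $\nm{\cdot}_m$-orthogonal projection of $\bbC^m$ onto the sample vectors of $\cP$. Every minimizer $\hat f$ has sample vector $\Pi y$, and $\Pi$ fixes the sample vector of $f_n$. Therefore
\[
\nm{\hat f - f_n}_m = \nm{\Pi (y - f_n)}_m \le \nm{y - f_n}_m \le \nm{f - f_n}_m + \nm{e}_\infty \nm{1}_m .
\]
Apply \eqref{stability} to $p = \hat f - f_n$, insert \eqref{markov} and use $\sqrt{21} < 5$.
\end{proof}

\subsection{Recovery in $D$}

\begin{theorem}\label{thm:main}
Let $f \in L^2_\varrho(D)$ and $0 < \epsilon < 1$. Suppose that $v > 0$ almost everywhere on $\Omega$ and that $m$ satisfies \eqref{m-cond}. Then, with probability at least $1-\epsilon$, simultaneously for all $e \in \bbC^m$, all minimizers $\hat f$ of \eqref{wls} and both $q \in \{2,\infty\}$,
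\[
\nm{f - \hat f}_{L^q_\varrho(D)} \le \nm{f - f_n}_{L^q_\varrho(D)} + \frac{5 \cR_q}{\sqrt{\epsilon}} \left( \nm{f - f_n}_{L^2_\varrho(D)} + \nm{e}_\infty \right).
\]
\end{theorem}

\begin{proof}
The triangle inequality and \eqref{remez} give
\[
\nm{f - \hat f}_{L^q_\varrho(D)} \le \nm{f - f_n}_{L^q_\varrho(D)} + \cR_q \nm{\hat f - f_n}_{L^2_\varrho(\Omega)} .
\]
Now use \eqref{sub-bound}.
\end{proof}

The statement of \cite[Thm.~2]{adcock2025} is the same, except that it has $8$ in place of both $6$ and $5$, and $\nm{e}_2$ in place of $\nm{e}_\infty$. It follows at once, since $\nm{e}_\infty \le \nm{e}_2$.

\begin{remark}
The other two general results of \cite{adcock2025} also follow. The bounds over $\Omega$ in \cite[Lem.~1]{adcock2025} come from \eqref{sub-bound}, the triangle inequality and the estimate $|p(x)|^2 \le \cK_\Omega(x) \nm{p}_{L^2_\varrho(\Omega)}^2$. Any two minimizers have the same sample vector, so by \eqref{stability} they agree almost everywhere on $\Omega$. Taking $\Omega = D$ gives \cite[Thm.~1]{adcock2025}, including uniqueness.
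\end{remark}

\subsection{The expected cost}

With the smallest $m$ allowed by \eqref{m-cond}, Theorem~\ref{thm:main} holds at an expected cost
\begin{equation}\label{cost}
\Cexp \asymp \kappa_w \cdot \log(3n/\epsilon) \cdot \int_D c \D\mu .
\end{equation}
This recovers the design principle of \cite{adcock2025}: choose $\mu$ and $\Omega$ to make $\kappa_w \int_D c \D\mu$ small while keeping the Remez constant under control.

\section{Recovery in polynomial spaces}\label{s:poly}

We turn to the example of \S\ref{ss:example}. As in \cite{adcock2025}, we assume that $c(x) \lesssim (1-x^2)^{-\alpha}$ for some $\alpha \ge 0$, and take
\[
\Omega = (-1+\sigma, 1-\sigma), \qquad \sigma = (2^{1/n}-1)^2/16 .
\]
Since $\log(2)/n \le 2^{1/n} - 1 \le 1/n$, we have $\sigma \asymp n^{-2}$ and $\sigma n^2 \le 1/16$. In this section $m$ is the smallest integer satisfying \eqref{m-cond}. Nothing changes if the $6$ there is replaced by $8$.

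\subsection{Bounds for the Remez constants}

Instead of estimating the growth of polynomials outside $\Omega$, as is done in \cite{adcock2025}, we use the known fact that a Nikolskii inequality implies a Remez inequality (see \cite{temlyakov2017}).

\begin{lemma}\label{lem:remez}
We have $\cR_2 \le \sqrt2$, $\cR_\infty \le \sqrt2\, n$ and $\cK_\Omega(x) \le 4n/\sqrt{1-x^2}$ for $x \in \Omega$.
\end{lemma}

\begin{proof}
Let $p \in \cP$. By \eqref{legendre}, $\nm{p}_{L^\infty_\varrho(D)} \le n \nm{p}_{L^2_\varrho(D)}$. As $\varrho(D \setminus \Omega) = \sigma$,
\[
\nm{p}_{L^2_\varrho(D)}^2 \le \nm{p}_{L^2_\varrho(\Omega)}^2 + \sigma n^2 \nm{p}_{L^2_\varrho(D)}^2 .
\]
Hence $\nm{p}_{L^2_\varrho(D)}^2 \le 2 \nm{p}_{L^2_\varrho(\Omega)}^2$. This gives the first two claims. It also gives $\cK_\Omega \le 2 \cK_D$, so the third follows from \eqref{legendre}.
\end{proof}

Combining this with Theorem~\ref{thm:main}, and using \eqref{stability} for uniqueness, we obtain the following.

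\begin{corollary}\label{cor:poly}
Suppose that $v > 0$ almost everywhere on $\Omega$ and $\kappa_w < \infty$. Then, with probability at least $1-\epsilon$, for all $e \in \bbC^m$ the minimizer $\hat f$ is unique and
\begin{align*}
\nm{f - \hat f}_{L^2_\varrho(D)} &\lesssim \frac{1}{\sqrt\epsilon} \left( \nm{f - f_n}_{L^2_\varrho(D)} + \nm{e}_\infty \right), \\
\nm{f - \hat f}_{L^\infty_\varrho(D)} &\lesssim \nm{f - f_n}_{L^\infty_\varrho(D)} + \frac{n}{\sqrt\epsilon} \left( \nm{f - f_n}_{L^2_\varrho(D)} + \nm{e}_\infty \right).
\end{align*}
\end{corollary}

These imply the error bounds of \cite[Thms.~3 and 4]{adcock2025}, and improve the $L^2$-bound by a factor of $n$. It remains to compute the cost of the two sampling measures in those theorems.

\subsection{A measure independent of $n$}

\begin{corollary}
Let $\mathrm{d}\mu \propto (1-x^2)^\beta \D x$, where $\beta \ge -1/2$ and $\beta > \alpha - 1$. Then Corollary~\ref{cor:poly} applies, and
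\[
\Cexp \lesssim_{\alpha,\beta} n^{2(1+\beta)} \log(3n/\epsilon).
\]
\end{corollary}

\begin{proof}
We have $\int_D c \D\mu \lesssim_{\alpha,\beta} 1$ because $\beta - \alpha > -1$. On $\Omega$ we have $w(x) \lesssim_\beta (1-x^2)^{-\beta}$ and $1 - x^2 \ge \sigma$. Lemma~\ref{lem:remez} therefore gives $\kappa_w \lesssim_\beta n \sigma^{-\beta - 1/2} \lesssim_\beta n^{2(1+\beta)}$. Now use \eqref{cost}.
\end{proof}

Take $\beta = -1/2$ if $\alpha < 1/2$, and $\beta = \alpha - 1 + \delta$ with $\delta > 0$ otherwise. This gives the costs $n \log(3n/\epsilon)$ and $n^{2(\alpha+\delta)} \log(3n/\epsilon)$ of \cite[Thm.~3]{adcock2025}.

\subsection{A measure independent of $c$}

\begin{corollary}
Let $\mathrm{d}\mu = \pi^{-1} ((1-\sigma)^2 - x^2)^{-1/2}\, \bbI_\Omega(x) \D x$. Then Corollary~\ref{cor:poly} applies, and
\[
\Cexp \lesssim_\alpha \log(3n/\epsilon) \cdot
\begin{cases}
n^{\max\{1,2\alpha\}} & \alpha \ne 1/2, \\
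n \log(2n) & \alpha = 1/2.
\end{cases}
\]
\end{corollary}

\begin{proof}
On $\Omega$ we have $w(x) \le \frac\pi2 \sqrt{1-x^2}$, so $\kappa_w \le 2\pi n$ by Lemma~\ref{lem:remez}. For $x = (1-\sigma)\cos\theta$ with $0 \le \theta \le \pi/2$,
\[
1 - x^2 = \sigma(2-\sigma) + (1-\sigma)^2 \sin^2\theta \asymp (1/n + \theta)^2 .
\]
By symmetry, it follows that
\begin{equation}\label{integral}
\int_D (1-x^2)^{-\alpha} \D\mu \asymp_\alpha \int_0^{\pi/2} (1/n + \theta)^{-2\alpha} \D\theta .
\end{equation}
The last integral has order $1$, $\log(2n)$ or $n^{2\alpha-1}$ according as $\alpha < 1/2$, $\alpha = 1/2$ or $\alpha > 1/2$. Now use \eqref{cost}.
\end{proof}

\begin{remark}
For $\alpha \ne 1/2$ this is the cost bound of \cite[Thm.~4]{adcock2025}. At $\alpha = 1/2$ that theorem is stated without the factor $\log(2n)$, but the factor is necessary for the sample size prescribed there. Indeed, $\kappa_w \ge \int_\Omega w \cK_\Omega \D\mu = n$. So for $c(x) = (1-x^2)^{-1/2}$, \eqref{integral} shows that every $m$ satisfying \eqref{m-cond} has $\Cexp \gtrsim n \log(2n) \log(3n/\epsilon)$.
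\end{remark}

\section{Conclusions and open problems}\label{s:conclusions}

The recovery guarantee of \cite{adcock2025} needs only a one-sided, constant-factor bound on a Gram matrix. We have shown that such a bound follows from counting the letters missing from a word.

Lemma~\ref{lem:words} is weaker than the matrix Chernoff bound. It says nothing about the largest eigenvalue, and its exponent is not sharp: using the Chernoff bound in Lemma~\ref{lem:sub} would give still smaller constants. It would be interesting to know whether an equally direct argument yields the sharp exponent. Another question is whether the recursion extends to dependent sample points, since independence is used only to compute the effect of a new letter.

\end{document}
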